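# Byzantine-Robust and Differentially Private Federated Optimization without Dependence on the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees for federated optimization with Byzantine clients and client-level local differential privacy become vacuous once the model has more parameters than there are clients. We determine when this can be repaired. We first show that the standard design, in which clients add Gaussian noise to clipped gradients, cannot be made dimension-free by any server. It can need $\Omega(d^{1/4})$ messages on a rank-one quadratic that is easy under either threat alone. We then propose Byz-SignPoll, in which the server draws the noise and clients only choose its sign. Without any bound on the gradients, the number of clients it needs is governed by the effective dimension of the curvature, and the Byzantine fraction it tolerates does not depend on the spectrum. A lower bound for interactive protocols matches both quantities, the first up to logarithms. In particular, dimension-free training is possible exactly when the spectrum is summable. If the Hessians have nuclear norm at most $rL$ and the initial heterogeneity is moderate, the optimal squared gradient norm is $LF\cdot\tilde\Theta\big((r/n\varepsilon^2)^{1/3}+\delta_{\rm byz}/\varepsilon\big)$.

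## 1 Introduction

A federated system has to protect its clients from the server, and its model from some of the clients. The usual answer is to clip each update, add Gaussian noise on the client, and aggregate robustly on the server. Islamov et al. (2026) analyzed such a method, Byz-Clip21-SGD2M, without bounded gradients and with heterogeneity controlled only at the starting point. With $G$ regular clients, smoothness $L$ and initial gap $F$, their bound on the squared gradient norm is at least of order $LF\sqrt{d/(G\varepsilon^2)}$.

They single out $d\gg G$ as the regime of modern applications. There, however, the bound exceeds $2LF$, which the starting point already achieves. A useful guarantee for large models has to avoid $d$ altogether.

For privacy alone, this is possible when gradients are bounded and the loss has few sharp directions (Song et al., 2021; Zhang et al., 2024). Privacy noise is long, of length $\sqrt d$, but it mostly points in flat directions. Byzantine clients undermine this argument, because they can hide a large step along a sharp direction inside a vector that looks like noise. This leads to our question:

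> *Can a fixed number of clients train an arbitrarily large model privately and robustly, and if so, what takes the place of the dimension?*

**Main Contributions.**

- **A barrier for client-side Gaussian noise** (Theorem 5.1). No method of this type is dimension-free, whatever aggregation rule, memory or queries the server uses.
- **A dimension-free algorithm** (Theorems 5.2 and 5.3). Byz-SignPoll satisfies pure local DP and uses at most two uplink bits per client on average. Its guarantees hold with high probability for non-convex losses with unbounded gradients and finite-variance noise. It never learns the sharp directions, and in Theorem 5.3 they may change from point to point.
- **Matching lower bounds** (Theorem 5.4). They hold for every spectrum, for fully interactive $(\varepsilon,\delta)$-private protocols, and already for convex losses. This also answers the first open question of Islamov et al. (2026), which asks for lower bounds without bounded gradients.

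## 2 Related Works

**Differentially Private and Byzantine Robust Methods.** Guerraoui et al. (2021) argued that the two requirements conflict for large models, based on a sufficient condition for robustness. Allouah et al. (2023) and, with a trusted server, Xiang et al. (2026) give tight dimension-dependent rates for strongly convex losses with bounded gradients.

Cheu et al. (2021) estimate a bounded mean with Euclidean error $\tilde O(\sqrt{d/(n\varepsilon^2)}+\delta_{\rm byz}/\varepsilon)$. We take two ideas from them: public randomness with one-bit replies limits manipulation, and attacks can be designed against randomized response. Our reply is a public-coin form of the randomizer of Duchi et al. (2018), who also use rare informative clients in lower bounds.

**Dimension-Free Private Optimization.** Song et al. (2021), Li et al. (2022) and Ma et al. (2022) exploit low-rank gradients or decaying curvature. The closest work is DPZero (Zhang et al., 2024), which privatizes one scalar along a public direction. It assumes a trusted server, bounded gradients and a fixed matrix dominating the Hessian. Arora et al. (2022) obtain dimension-free excess risk for smooth convex generalized linear models without a gradient bound. None of these works has Byzantine clients.

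**Variance Reduction.** Gradient differences arranged in a binary tree are due to Asi et al. (2021), and were used for private stationary points by Arora et al. (2023). Per-client smoothness matrices appear in Safaryan et al. (2021).

*Table 1. Bounds on the squared gradient norm, up to logarithms, for $\zeta^2,\sigma^2=O(LF)$.*

| Method | Utility | Privacy | Byzantine | Assumptions |
|---|---|---|---|---|
| Byz-Clip21-SGD2M | $LF(R+R^{2/3})$, $R=\frac{\sqrt d}{\sqrt G\varepsilon}+\frac{\sqrt{\delta_{\rm byz}d}}{\varepsilon}+\sqrt{\delta_{\rm byz}}$ | local | yes | smoothness |
| DPZero | $(LF+M^2)\sqrt r/(n\varepsilon)$ | central | no | gradients $\le M$, trace $\le rL$ |
| This work (tight) | $LF\big((r/n\varepsilon^2)^{1/3}+\delta_{\rm byz}/\varepsilon\big)$ | local | yes | nuclear norm $\le rL$ |
| This work (tight) | $LF\big((n\varepsilon^2)^{-a/(2a+1)}+\delta_{\rm byz}/\varepsilon\big)$ | local | yes | spectrum $Lj^{-a}$, $a>1$ |

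## 3 Preliminaries

**Problem Formulation.** Among $n$ clients, a fixed unknown set $\mathcal B$ of at most $\delta_{\rm byz}n$ is Byzantine, where $\delta_{\rm byz}n$ is an integer below $n/2$. The others form the set $\mathcal G$, of size $G$. We seek an approximate stationary point of
$$f(x)=\frac1G\sum_{i\in\mathcal G}f_i(x),\qquad x\in\mathbb R^d .$$
Byzantine clients collude. They know all losses and see all messages, including those of the current round. They do not see future coin tosses.

**Differential Privacy.** A protocol is $(\varepsilon,\delta)$-locally private if, for each regular client and each behavior of the other parties, replacing that client's entire dataset changes the law of its transcript by at most $P'(S)\le e^\varepsilon P(S)+\delta$ for every event $S$. Throughout, $0<\varepsilon\le1$.

**Assumptions.** The first assumption is that of Islamov et al. (2026), with finite variance in place of sub-Gaussian noise.

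**Assumption 3.1.** Each $f_i$, $i\in\mathcal G$, is $L$-smooth and has an unbiased gradient oracle with variance at most $\sigma^2$. Moreover, $f(x^0)-f^\star\le F$ and $\max_{i\in\mathcal G}\|\nabla f_i(x^0)-\nabla f(x^0)\|\le\zeta$, where $f^\star=\inf f$.

Smooth functions have Hessians almost everywhere, and the next two conditions are meant in that sense.

**Assumption 3.2 (Smoothness matrices).** There are matrices $0\preceq H_i\preceq LI$ with $-H_i\preceq\nabla^2f_i(x)\preceq H_i$.

Put $H=\frac1G\sum_{i\in\mathcal G}H_i$. Its *effective dimension*, familiar from ridge regression, is
$$d_H(\lambda)=\operatorname{tr}\big(H(H+\lambda I)^{-1}\big)\le\min\{d,\ \operatorname{tr}H/\lambda\}.$$
Assumption 3.2 always holds with $H_i=LI$. For linear models with a smooth, possibly non-convex loss, $H$ is a multiple of the second-moment matrix of the features.

**Assumption 3.3 (Moving eigenvectors).** The nuclear norms satisfy $\|\nabla^2f_i(x)\|_*\le r_iL$, where $\frac1G\sum_{i\in\mathcal G}r_i\le r$ and $r\ge1$.

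For a target gradient norm $\eta$ and a failure probability $\alpha$, we write
$$T=\frac{LF}{\eta^2},\qquad \kappa=T+\frac\zeta\eta,\qquad J=\log_2(2T),\qquad\Lambda=\log\frac{2n}\alpha .$$
In the upper bounds $T$ is a positive integer. The letters $C,c$ denote positive absolute constants.

## 4 Algorithm Design

**Server-Drawn Noise.** The basic step estimates the mean of vectors $a_i$ held by the clients. Let $\operatorname{clip}_\tau(a)=a\min\{1,\tau/\|a\|\}$.

> **Algorithm 1:** $\operatorname{Poll}(a_i;\tau,p)$
>
> 1. The server puts each client in a set $S$ independently with probability $p$. A client selected for the $\nu$-th time in the whole run gets weight $w_i=\nu(\nu+1)$.
> 2. The server sends each $i\in S$ a fresh $u_i\sim\mathcal N(0,I_d)$.
> 3. A regular client sets $v_i=\operatorname{clip}_\tau(a_i)$ and returns a random $s_i\in\{\pm1\}$ with mean $\frac{\varepsilon\|v_i\|}{3w_i\tau}\operatorname{sign}\langle u_i,v_i\rangle$. Invalid replies are read as $+1$.
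> 4. The output is $\beta\sum_{i\in S}w_is_iu_i$, where $\beta=3\sqrt{\pi/2}\,\tau/(\varepsilon pn)$.

No robust aggregation rule is used. A Byzantine client controls only the sign of a vector that it did not choose.

**Privacy.** The likelihood ratio of one reply is at most $\frac{1+\varepsilon/(3w_i)}{1-\varepsilon/(3w_i)}\le e^{\varepsilon/w_i}$, and $\sum_\nu\frac1{\nu(\nu+1)}=1$. Hence any adaptive sequence of polls is $(\varepsilon,0)$-locally private.

**Gradient Estimates.** Let $\hat\nabla f_i(x)$ be the mean of a fresh mini-batch of size $\max\{1,\lceil\sqrt T\sigma^2/(LF)\rceil\}$.

> **Algorithm 2: Byz-SignPoll.** For $t=0,\dots,T-1$, set $x^{t+1}=x^t-\gamma g^t$ with $\gamma=1/(4L)$.
>
> *Direct variant.* $g^t=\operatorname{Poll}(\hat\nabla f_i(x^t);\,100\kappa\eta,\,1/T)$.
>
> *Dyadic variant.* $g^0=\operatorname{Poll}(\hat\nabla f_i(x^0);\,100\kappa\eta,\,1)$. For $t\ge1$, let $m$ be the largest power of two dividing $t$, and set
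> $$g^t=g^{t-m}+\operatorname{Poll}\Big(\hat\nabla f_i(x^t)-\hat\nabla f_i(x^{t-m});\ 100\sqrt{mLF},\ \frac m{TJ}\Big).$$

Neither variant uses the matrices $H_i$. In both, the sampling probabilities sum to at most $2$.

## 5 Theoretical Analysis

We begin with the reason for leaving the usual design. A *Gaussian protocol with $Q$ messages* works as follows.

- At step $t\le Q$, the server chooses a client $i_t$ and a point $x_t$ by any randomized rule.
- A regular client computes $\nabla f_{i_t}(x_t)$ and sends $m_t=v_t+Z_t$, with fresh $Z_t\sim\mathcal N(0,I_d)$.
- The vector $v_t$ is a linear combination of the gradients this client has computed. Its coefficients may depend on the inner products of these gradients and on anything the server knows.
- On every input, each regular client obeys the budget $\sum_{t:i_t=i}\|v_t\|^2\le\varepsilon^2$.
- The output $\hat x$ is any function of the server's view.

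After rescaling the messages, this covers Byz-Clip21-SGD2M with zero initial buffers and any aggregation rule. It also covers other combinations of clipping, normalization, momentum and error feedback on a client's own gradients.

**Theorem 5.1 (Gaussian barrier).** Suppose $\delta_{\rm byz}\ge C\varepsilon^2$ and $d\ge CQ^4$. For every Gaussian protocol with $Q$ messages there are a unit vector $u$ and an attack such that, if all regular clients hold $f(x)=\frac12(\langle u,x\rangle-1)^2$ and $x^0=0$, then
$$\Pr\big(\|\nabla f(\hat x)\|\ge\|\nabla f(x^0)\|\big)\ge0.4 .$$

Without Byzantine clients, averaging one round of messages solves this instance to accuracy $O(1/(\varepsilon\sqrt n))$. Without noise, a majority vote solves it exactly. The dependence on $d$ is therefore created by the two threats together. The next theorem removes it: for $C\varepsilon^2\le\delta_{\rm byz}\le c\varepsilon$, it solves the same instance to constant accuracy with $\tilde O(\varepsilon^{-2})$ clients in every dimension.

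**Theorem 5.2 (Any spectrum).** Let Assumptions 3.1 and 3.2 hold, and suppose
$$n\varepsilon^2\ge C\big(d_H(\eta^2/F)+\Lambda^5\big)J^3\kappa^2,\qquad \delta_{\rm byz}\le\frac{\varepsilon}{C\kappa}.$$
Then, under any attack, the dyadic variant satisfies $\frac1T\sum_{t<T}\|\nabla f(x^t)\|^2\le16\eta^2$ with probability at least $1-\alpha$.

**Theorem 5.3 (Moving eigenvectors).** Under Assumptions 3.1 and 3.3, the direct variant satisfies the same conclusion whenever
$$n\varepsilon^2\ge C(r+\Lambda^5)\,T\kappa^2,\qquad\delta_{\rm byz}\le\frac{\varepsilon}{C\kappa}.$$

With $\alpha=0.05$, a uniformly random iterate then has gradient norm at most $10\eta$ with probability at least $3/4$.

In the lower bound, clients know their whole loss and have unlimited computation. The number of rounds and the alphabet of their replies are finite but arbitrary.

**Theorem 5.4 (Lower bound).** There is an absolute integer $C_0$ with the following property. Let $L\ge\mu_1\ge\dots\ge\mu_d\ge0$ and $\lambda=\eta^2/F$, and put
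$$k=\sum_j\frac{\mu_j}{\mu_j+\lambda},\qquad h=\#\{j:\mu_j\ge C_0\lambda\}.$$
Assume $h\ge C_0$. Consider an $(\varepsilon,\delta)$-locally private protocol with $\delta\le1/(100n)$. Suppose it achieves $\|\nabla f(\hat x)\|\le\eta$ with probability at least $3/4$, under every attack, for all convex instances satisfying Assumptions 3.1 and 3.2 with eigenvalues $\lambda_j(H)\le\mu_j$. Then
$$n\varepsilon^2\ge c\Big(kT^2+h\frac{\zeta^2}{\eta^2}\Big),\qquad\delta_{\rm byz}\le\frac{C\varepsilon}\kappa .$$

So the tolerated Byzantine fraction is optimal up to a constant. The number of clients is optimal up to logarithms for every spectrum if $\zeta\le LF/\eta$, and for every $\zeta$ if $h$ is of order $k$.

**Comparison to prior work.** Taking $H_i=LI$ shows that Theorem 5.2 needs no assumption beyond those of Islamov et al. (2026). Unlike their bound, it remains informative as $d\to\infty$ with $n$ fixed whenever the effective dimension stays bounded. By Theorem 5.1, no sharper analysis of their method can do this with a fixed number of rounds.

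**Main Challenges in the Analysis.** The iterates move a distance of order $\sqrt d$, so smoothness gives no usable bound on the gradients that get clipped. The noise also stops being Gaussian once Byzantine clients choose some of its signs. Lemma B.1 shows that, for any fixed Lipschitz statistic, these signs act like a short shift of a Gaussian. With smoothness matrices, one unknown seminorm then controls both descent and clipping. With moving eigenvectors there is no such seminorm, and we use a heat-flow estimate (Lemma B.4) instead.

### 5.1 Convergence in Special Cases

**Corollary 5.5.** Put $N=n\varepsilon^2$. Up to logarithms, and capped at $LF$, the optimal squared gradient norm for all sufficiently large $d$ is as follows.

1. Under Assumption 3.3, for every $\zeta$, it is
$$LF\Big(\frac rN\Big)^{1/3}+\zeta\sqrt{\frac{rLF}N}+LF\frac{\delta_{\rm byz}}\varepsilon+\zeta^2\frac{\delta_{\rm byz}^2}{\varepsilon^2}.$$
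2. For $\mu_j=Lj^{-a}$ with fixed $a>1$ and $\zeta^2=O(LF)$, it is $LF\big(N^{-a/(2a+1)}+\delta_{\rm byz}/\varepsilon\big)$.

Moreover, let $(\mu_j)$ be an infinite sequence and let $\delta_{\rm byz}\le\varepsilon/(C\kappa)$. Every accuracy can be reached with a number of clients independent of $d$ if and only if $\sum_j\mu_j<\infty$.

*Proof.* Assumption 3.2 gives $\|\nabla^2f_i\|_*\le\operatorname{tr}H_i$. For item 1 and $T\ge C_0^2$, apply Theorem 5.4 with $\mu_j=C_0\lambda$ for $j\le\lfloor rT/C_0\rfloor$ and $\mu_j=0$ otherwise. This gives $N\ge c\,rT\kappa^2$, matching Theorem 5.3. Solve both conditions for $\eta^2$. In item 2, both $k$ and $h$ are of order $T^{1/a}$. Finally, $k$ stays bounded as $d\to\infty$ exactly when $(\mu_j)$ is summable. ∎

## 6 Conclusion and Limitations

The number of clients needed for private and robust training is set by the effective dimension at scale $\eta^2/F$, and reaching it requires giving up the standard client-side Gaussian mechanism.

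Our results assume $\varepsilon\le1$ and a fixed Byzantine set, and the best choice of $T$ requires bounds on $d_H$ (or $r$) and on $\delta_{\rm byz}$. We report no experiments. Three gaps remain besides logarithms. Theorem 5.1 counts messages, not clients, and its exponent may not be optimal. The bounds can differ when $\zeta\gg LF/\eta$ and $h\ll k$. We also do not know whether fast spectral decay helps when the eigenvectors move.

---

# Appendix

## A Notation

We write $\|v\|_A^2=v^\top Av$, and $\operatorname{avg}$ for the average over $i\in\mathcal G$. The letter $g$ without a superscript is a standard Gaussian vector.

In Appendices B–D we rescale so that $L=F=1$. Then
$$\eta=T^{-1/2},\qquad\gamma=\tfrac14,\qquad\kappa\eta=\sqrt T+\zeta,\qquad\|\nabla f_i(x^0)\|\le\zeta+\sqrt2,$$
and each mini-batch has variance at most $T^{-1/2}$. An event is *negligible* if its probability is at most $e^{-10\Lambda}$. The hypotheses of the upper bounds imply $T\le n$. We discard at most $10n$ negligible events, whose total probability is below $\alpha$.

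We use three standard facts.

- *Poincaré inequality:* $\operatorname{Var}\Phi(g)\le\mathbb E\|\nabla\Phi(g)\|^2$.
- *Gaussian concentration:* $\Pr(\Phi(g)>\mathbb E\Phi(g)+\sqrt{2\theta})\le e^{-\theta}$ for $1$-Lipschitz $\Phi$.
- *Bernstein's inequality in Hilbert space* (Pinelis and Sakhanenko, 1986): if the $X_i$ are independent and $\sum_i\mathbb E\|X_i\|^j\le j!\,VR^j$ for all $j\ge2$, then $\|\sum_i(X_i-\mathbb EX_i)\|\le CR(\sqrt{V\theta}+\theta)$ with probability at least $1-2e^{-\theta}$.

## B Useful Lemmas

**Lemma B.1 (Adversarial signs).** Let $Z,Y_1,\dots,Y_m$ be independent centered isotropic Gaussian vectors. Let their coordinate variances sum to $\rho^2$, of which the $Y_j$ contribute $\rho_B^2$. For any $1$-Lipschitz $\Phi$, with probability at least $1-2e^{-\theta}$,
$$\max_{s\in\{\pm1\}^m}\Phi\Big(Z+\sum_js_jY_j\Big)\le\mathbb E\Phi(\rho g)+\rho\sqrt{2\theta}+\rho_B\sqrt{2(m+\theta)} .$$

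*Proof.* The function $\bar\Phi(z)=\mathbb E\Phi(z+\rho_Bg)$ is $1$-Lipschitz, and $\mathbb E\bar\Phi(Z)=\mathbb E\Phi(\rho g)$. So $\bar\Phi(Z)\le\mathbb E\Phi(\rho g)+\rho\sqrt{2\theta}$ except with probability $e^{-\theta}$. Given $Z$, for fixed $s$ the sum $\sum_js_jY_j$ has the law of $\rho_Bg$. Hence $\Phi(Z+\sum_js_jY_j)$ exceeds $\bar\Phi(Z)+\rho_B\sqrt{2(m+\theta)}$ with probability at most $e^{-m-\theta}$. Take a union bound over $s$. ∎

For the poll in round $t$, write $W_t=\sum_{i\in S_t}w_i^2$ and $W_t^{\mathcal B}=\sum_{i\in S_t\cap\mathcal B}w_i^2$. Let $\bar v^t=\operatorname{avg}\mathbb E[\operatorname{clip}_{\tau_t}(a_i)]$, with the expectation over fresh mini-batches only.

**Lemma B.2 (One poll).** Suppose $\sum_tp_t\le2$ and $p_tn\ge\Lambda^5$. Fix $k\ge0$ and put
$$\mathcal E_t=\frac{\tau_t}\varepsilon\Big(\delta_{\rm byz}+\sqrt{\frac{k+\Lambda^5}{p_tn}}\Big).$$
The output of poll $t$ equals $\bar v^t+R^t+\Xi^t$, where
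$$\Xi^t=\beta_t\sum_{i\in S_t\cap\mathcal G}w_iz_i+\beta_t\sum_{i\in S_t\cap\mathcal B}w_is_iu_i .$$
Given the sampled sets of all rounds and everything before round $t$, the vectors $z_i,u_i$ in this formula are independent standard Gaussians. Outside negligible events,
$$\|R^t\|\le C\mathcal E_t,\qquad\beta_t\Big(\sqrt{W_t(k+\Lambda)}+W_t^{\mathcal B}\Big)\le C\mathcal E_t .\tag{1}$$

*Proof.* *Decomposition.* For a regular client, let $e_i=v_i/\|v_i\|$, or any unit vector if $v_i=0$. Write $u_i=\xi_ie_i+u_i^\perp$. Given $v_i$, the pair $(\xi_i,s_i)$ is independent of the symmetric vector $u_i^\perp$. Hence $z_i=\xi_ie_i+s_iu_i^\perp$ is standard Gaussian, and
$$s_iu_i=z_i+y_i,\qquad y_i=(s_i-1)\xi_ie_i,\qquad\mathbb E[w_iy_i\mid v_i]=\frac{\varepsilon}{3\tau_t}\sqrt{\frac2\pi}\,v_i .$$
Different regular clients use independent coins, which gives the independence claim. We set $R^t=\beta_t\sum_{i\in S_t\cap\mathcal G}w_iy_i-\bar v^t$.

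*Weights.* The number of times a client is selected is a sum of independent Bernoulli variables with mean at most $2$. It has bounded exponential moments, so outside $n$ negligible events all weights are at most $C\Lambda^2$.

For fixed $t$, the variables $w_i^2\mathbf 1\{i\in S_t,\ w_i\le C\Lambda^2\}$ are independent, are at most $C\Lambda^4$, and have mean at most $Cp_t$. Bernstein's inequality gives
$$W_t\le Cp_tn,\qquad W_t^{\mathcal B}\le C(\delta_{\rm byz}p_tn+\Lambda^5).$$
Since $\Lambda^5\le\sqrt{p_tn\Lambda^5}$, the second bound in (1) follows.

*Residual.* Condition only on the rounds before $t$, and assume that no client has yet been selected more than $C\Lambda$ times. The vectors $X_i=\mathbf 1\{i\in S_t\}w_iy_i$, $i\in\mathcal G$, are independent, and $\mathbb E\|X_i\|^j\le p_t\,j!\,(C\Lambda^2)^j$. Outside a negligible event, their sum is within $C\sqrt{p_tn\Lambda^5}$ of its mean. Finally, $\beta_t\sum_i\mathbb EX_i=\frac Gn\bar v^t$, which is within $\delta_{\rm byz}\tau_t$ of $\bar v^t$. ∎

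At most $W_t^{\mathcal B}$ signs in poll $t$ are adversarial. So Lemma B.1 gives the following for any $1$-Lipschitz $\Phi$ determined by the past and the sampled sets. Outside a negligible event,
$$\Phi(\Xi^t)\le\mathbb E\Phi(\rho_tg)+C\beta_t\big(\sqrt{W_t\Lambda}+W_t^{\mathcal B}\big),\qquad\rho_t=\beta_t\sqrt{W_t}.\tag{2}$$

**Lemma B.3 (Clipping).** If $\|a_i\|\le\tau/2+b_i$ with $b_i\ge0$, then $\|\operatorname{avg}\mathbb E[a_i-\operatorname{clip}_\tau(a_i)]\|\le\operatorname{avg}\mathbb Eb_i^2/(2\tau)$.

*Proof.* We have $\|a_i-\operatorname{clip}_\tau(a_i)\|\le(b_i-\tau/2)_+\le b_i^2/(2\tau)$. ∎

**Lemma B.4 (Gaussian steps).** Under Assumption 3.3, let $K(x,\rho)$ be the closed set of all $z$ with
$$f(x+z)\le f(x)+4\rho\|\nabla f(x)\|+12r\rho^2,\qquad\operatorname{avg}\|\nabla f_i(x+z)-\nabla f_i(x)\|^2\le20r\rho^2 .$$
Then $\mathbb E\operatorname{dist}(\rho g,K(x,\rho))\le\rho$.

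*Proof.* Put $\psi_i(x)=\mathbb Ef_i(x+\rho g)-f_i(x)$. Since $|\operatorname{tr}\nabla^2f_i|\le r_i$, the heat equation gives $|\psi_i|\le r_i\rho^2/2$ everywhere. The function $\psi_i$ is $2$-smooth, so
$$\|\nabla\psi_i\|^2\le4(\sup\psi_i-\inf\psi_i)\le4r_i\rho^2 .$$
This bounds the squared mean of $\nabla f_i(x+\rho g)-\nabla f_i(x)$. By the Poincaré inequality, its total variance is at most $\rho^2\mathbb E\|\nabla^2f_i\|_{\rm F}^2\le r_i\rho^2$. Therefore
$$\mathbb E\operatorname{avg}\|\nabla f_i(x+\rho g)-\nabla f_i(x)\|^2\le5r\rho^2 .$$

The remainder $f(x+\rho g)-f(x)-\rho\langle\nabla f(x),g\rangle$ has mean at most $r\rho^2/2$ in absolute value. By the Poincaré inequality and the last display, its variance is at most $5r\rho^4$. Thus
$$\mathbb E|f(x+\rho g)-f(x)|\le\rho\|\nabla f(x)\|+3r\rho^2 .$$
By Markov's inequality, $\rho g\in K(x,\rho)$ with probability at least $1/2$. The distance therefore has median $0$. Its standard deviation is at most $\rho$, so its mean is at most $\rho$. ∎

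## C Descent Lemmas

Both lemmas below establish
$$f(x^+)\le f(x)-\tfrac18\|\nabla f(x)\|^2+\eta^2 .\tag{3}$$
If (3) holds for the first $t\le T$ steps, then summing gives
$$f(x^t)-f^\star\le2,\qquad\sum_{j<t}\|\nabla f(x^j)\|^2\le16 .\tag{4}$$
For $t=T$, this is the conclusion of Theorems 5.2 and 5.3.

Under Assumption 3.2, put $A=H(H+\eta^2I)^{-1}$. Comparing eigenvalues gives
$$A\preceq I,\qquad H\preceq2A,\qquad\|Av\|\le\|v\|_A,\qquad\|(I-A)v\|_H\le\eta\|v\|_A .\tag{5}$$

**Lemma C.1.** Under Assumption 3.2, suppose $f(x)-f^\star\le2$ and $\|e\|_A\le\eta$. Then $x^+=x-\gamma(\nabla f(x)+e)$ satisfies (3).

*Proof.* Write $q=\|\nabla f(x)\|$. For all $v$ and all real $s$,
$$f^\star\le f(x+sv)\le f(x)+s\langle\nabla f(x),v\rangle+\tfrac{s^2}2\|v\|_H^2 .$$
Optimizing over $s$ gives $|\langle\nabla f(x),v\rangle|\le2\|v\|_H$. Splitting $e=Ae+(I-A)e$ and using (5), we get $|\langle\nabla f(x),e\rangle|\le q\eta+2\eta^2$. Hence
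$$f(x^+)-f(x)\le\gamma(-q^2+q\eta+2\eta^2)+\gamma^2(q^2+2\eta^2)\le-\tfrac18q^2+\tfrac78\eta^2,$$
where we used $q\eta\le q^2/4+\eta^2$. ∎

**Lemma C.2.** Under Assumption 3.3, suppose $\rho\sqrt r\le\gamma\eta/100$, $z\in K(x,\rho)$ and $\|e\|\le\eta/25$. Then $x^+=x+z-\gamma(\nabla f(x)+e)$ satisfies (3).

*Proof.* Write $q=\|\nabla f(x)\|$ and $\eta'=\eta/25$. The definition of $K$ gives
$$f(x+z)\le f(x)+\gamma(\eta'q+\eta'^2/4),\qquad\|\nabla f(x+z)-\nabla f(x)\|\le\eta' .$$
Smoothness at $x+z$ gives
$$f(x^+)\le f(x+z)+\gamma(-q^2+2\eta'q+\eta'^2)+\gamma^2(q^2+\eta'^2).$$
Together,
$$f(x^+)-f(x)\le\gamma\big(-\tfrac34q^2+3\eta'q+2\eta'^2\big)\le\gamma\big(-\tfrac12q^2+11\eta'^2\big).\qquad∎$$

## D Proofs of Theorems 5.2 and 5.3

In both proofs, the hypothesis on $n$ ensures $p_tn\ge\Lambda^5$.

### D.1 Smoothness matrices

**Random errors.** Take $k=\operatorname{tr}A$ in Lemma B.2 and $\Phi=\|\cdot\|_A$ in (2), for which $\mathbb E\Phi(\rho_tg)\le\rho_t\sqrt k$. Outside negligible events, the output of each poll $t$ is within $C\mathcal E_t$ of $\bar v^t$ in $\|\cdot\|_A$.

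The estimate $g^t$ is the sum of the initial poll and at most $J$ difference polls. Their spans $m$ are distinct powers of two below $T$, and the true gradient differences telescope to $\nabla f(x^t)-\nabla f(x^0)$. With $k'=k+\Lambda^5$, the errors of these polls sum to at most
$$\frac{C\kappa\eta}\varepsilon\Big(\delta_{\rm byz}+\sqrt{\frac{k'}n}\Big)+\frac C\varepsilon\Big(\delta_{\rm byz}\sqrt T+\sqrt{\frac{k'TJ^3}n}\Big)\le\frac\eta2,\tag{6}$$
provided the constant in the theorem is large enough.

**Induction.** We show that $\|g^t-\nabla f(x^t)\|_A\le\eta$ for all $t<T$. Assume this for all earlier rounds, so that (4) holds by Lemma C.1. By (6), it suffices to bound the total clipping bias in $g^t$ by $\eta/2$.

By Lemma B.3, the initial poll has bias at most $\eta/200$. Consider a difference poll at a time $j\le t$ with span $m$, and put $v=x^j-x^{j-m}$. By (4) and Cauchy–Schwarz,
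$$\|v\|_A\le\gamma(4\sqrt m+m\eta)\le2\sqrt m .$$
Assumption 3.2 and (5) give
$$\|\nabla f_i(x^j)-\nabla f_i(x^{j-m})\|\le\|v\|_{H_i}\le2\sqrt m+\|(I-A)v\|_{H_i}.$$
Let $b_i$ be the last term plus the norm of the mini-batch noise in $a_i$. By (5),
$$\operatorname{avg}\mathbb Eb_i^2\le2\|(I-A)v\|_H^2+4T^{-1/2}\le8\big(m/T+T^{-1/2}\big).$$
Lemma B.3 with $\tau=100\sqrt m$ bounds the bias by $\frac\eta{25}\big(\sqrt{m/T}+1/\sqrt m\big)$. Over distinct powers of two below $T$, these sum to at most $7\eta/25$. The total bias is below $\eta/2$, which completes the induction. ∎

### D.2 Moving eigenvectors

**Random errors.** Take $k=r$ in Lemma B.2. Now $\beta_t=\beta$ and $\mathcal E_t$ do not depend on $t$, and the hypothesis makes $\mathcal E_t/\eta$ smaller than any prescribed constant. Put $\omega=\eta/100$ and $\bar\rho_t^2=\sum_{j<t}\rho_j^2$. Outside negligible events, for all $t$,
$$\|R^t\|\le\omega,\qquad\rho_t\sqrt r\le\omega,\qquad\operatorname{dist}\big(-\gamma\Xi^t,K(x^t,\gamma\rho_t)\big)\le\gamma\omega,\tag{7}$$
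$$\operatorname{dist}\Big(-\gamma\sum_{j<t}\Xi^j,\ K(x^0,\gamma\bar\rho_t)\Big)\le\gamma T\omega .\tag{8}$$

The bounds (7) follow from (1), (2) and Lemma B.4.

For (8), condition on all sampled sets. By Lemma B.2, the vectors $z_i$ and the Byzantine $u_i$ of all rounds are jointly independent standard Gaussians. Apply Lemma B.1 to their sum, with all Byzantine signs at once. Together with Lemma B.4, this bounds the distance by
$$C\gamma\beta\Big(\sqrt{\Lambda\textstyle\sum_{j<t}W_j}+\sum_{j<t}W_j^{\mathcal B}\Big),$$
which is at most $\gamma T\omega$ by (1).

**Induction.** Suppose that (3) and $\|\bar v^j-\nabla f(x^j)\|\le\eta/50$ hold for all $j<t$. By (8) and (4), we can write $x^t=x^0+z+y$ with $z\in K(x^0,\gamma\bar\rho_t)$ and
$$\|y\|\le\gamma T\omega+\gamma\sum_{j<t}\big(\|\nabla f(x^j)\|+\eta/50+\omega\big)\le2\sqrt T .$$
Therefore
$$\|\hat\nabla f_i(x^t)\|\le\zeta+\sqrt2+2\sqrt T+b_i\le\tau/2+b_i,$$
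where $b_i$ is $\|\nabla f_i(x^0+z)-\nabla f_i(x^0)\|$ plus the norm of the mini-batch noise. The definition of $K$ gives $\operatorname{avg}\mathbb Eb_i^2\le40\gamma^2T\omega^2+2\le3$.

Since $\tau\ge100\sqrt T$, Lemma B.3 yields $\|\bar v^t-\nabla f(x^t)\|\le\eta/50$. By (7), the step from $x^t$ now has the form required in Lemma C.2, with $\|e\|\le\eta/50+2\omega=\eta/25$. So (3) holds in round $t$. ∎

## E Proof of Theorem 5.4

We use the original units. Take $x^0=0$, $\sigma=0$ and $\nu=400\lambda$. We choose $C_0$ large, and note that $T=L/\lambda\ge C_0$ and $k\ge h/2\ge C_0/2$.

### E.1 Reduction to one bit per client

Let $q=1/(1+e^\varepsilon)$ and $\Delta=1-2q\le\varepsilon/2$. We use the following result.

**Theorem (Lyu, 2022, Theorem 3).** Let $M^0,M^1$ be $(\varepsilon,\delta)$-indistinguishable interactive systems with finite alphabets and finitely many rounds. There are systems $N^0,N^1,E^0,E^1$ such that, against every adversary, $M^b$ has the same transcript law as the mixture that runs $E^b$, $N^b$ and $N^{1-b}$ with probabilities $\delta$, $(1-\delta)(1-q)$ and $(1-\delta)q$.

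Once the server's coins are fixed, it can send only finitely many different messages, so the theorem applies. In each construction below, client $i$ holds one of two losses, indexed by $z_i\in\{0,1\}$. Decompose the clients one at a time. If the $z_i$ are independent $\operatorname{Ber}(p)$, then with probability at least $0.99$ no client runs an $E$-system. Conditionally on this event, the output is a randomized function, not depending on the law of the $z_i$, of $n$ independent $\operatorname{Ber}(q+p\Delta)$ bits.

**Lemma E.1.** Suppose the output lies in a set $U$ with probability at least $0.6$ when $z_i\sim\operatorname{Ber}(p)$, and with probability at most $e^{-I}$ when all $z_i=0$. Then $np^2\varepsilon^2\ge(I-3)/4$.

*Proof.* The KL divergence between the two laws of the bits is at most $n(p\Delta)^2/(q(1-q))\le2np^2\varepsilon^2$. Under these laws, $U$ has probability at least $1/2$ and at most $2e^{-I}$, respectively. By data processing, the divergence is at least $\frac12(I-\log2)-\log2$. ∎

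Each construction is valid for all $p$ above some $p_0\le1$. We take $p=\min\{1,\max\{p_0,40/n\}\}$ and write $\theta=\operatorname{avg}z_i/p$. Without Byzantine clients, Chebyshev's inequality gives $\theta\in[\frac12,\frac32]$ with probability at least $0.9$. Also $np^2\le np_0^2+40$.

**Lemma E.2.** Let $A\ne0$ be diagonal with entries $a_j\in[0,\frac14]$, and let $U_w=\{y:\langle w,y\rangle>\frac12\|y\|_A\}$. For every probability measure $\Pi$ there is a unit vector $w$ with $\Pi(U_w)\le2e^{-\operatorname{tr}A/16}$.

*Proof.* Draw $w=A^{1/2}g/\|g\|_A$. We have $\mathbb Ee^{-\|g\|_A^2}=\prod_j(1+2a_j)^{-1/2}\le e^{-3\operatorname{tr}A/4}$. So $\|g\|_A^2\ge\operatorname{tr}A/2$ except with probability $e^{-\operatorname{tr}A/4}$. In that case, $y\in U_w$ implies
$$\langle g,A^{1/2}y\rangle>\tfrac12\|y\|_A\sqrt{\operatorname{tr}A/2}.$$
For fixed $y$, this has probability at most $e^{-\operatorname{tr}A/16}$. Average over $y\sim\Pi$. ∎

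We combine the two lemmas as follows. Suppose the loss for $z_i=0$ does not depend on $w$. Suppose also that for $\theta\in[\frac12,\frac32]$ the instance is admissible and its $\eta$-stationary points lie in $U_w$. Choose $w$ by Lemma E.2 for the output law when all $z_i=0$. Since $0.9\cdot\frac34\ge0.6$, Lemma E.1 gives
$$np_0^2\varepsilon^2\ge\operatorname{tr}A/64-41 .\tag{9}$$

### E.2 The spectral term

**Construction.** Write $x=(x_0,y)\in\mathbb R\times\mathbb R^{d-1}$, and let $e_0$ be the first basis vector. Set $a_j=\min\{\frac14,\mu_{j+2}/(3\nu)\}$, with $\mu_{d+1}=0$. Then $\operatorname{tr}A\ge(k-2)/1200$.

Let $\psi$ satisfy $\psi(0)=0$ and $\psi'(s)=\min\{s_+,1\}$. Define
$$\varphi(y)=\sqrt{1+\|y\|_A^2},\qquad P(x)=\psi(\varphi(y)-x_0),\qquad Q_w(x)=\psi(x_0-\langle w,y\rangle).$$
With $\ell=F/(20\eta)$ and $p_0=4\nu/L=1600/T$, put
$$f_i(x)=F\Big[P(x/\ell)+\frac{z_i}pQ_w(x/\ell)\Big].$$

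**Admissibility.** These losses are convex and nonnegative. They all have value $F/2$ and the same gradient at $0$. We have $\nabla\varphi\nabla\varphi^\top\preceq A$, $0\preceq\nabla^2\varphi\preceq A$ and $F/\ell^2=\nu$. So Assumption 3.2 holds with
$$H_i=\nu\Big(2e_0e_0^\top+3A+\frac{z_i}p(e_0-w)(e_0-w)^\top\Big),\qquad\|H_i\|\le\frac{4\nu}p\le L .$$
For $\theta\le\frac32$ we get $\|H\|\le5\nu\le\mu_2$. Also $H-3\nu A$ has rank at most two, so Weyl's inequality gives $\lambda_{j+2}(H)\le3\nu a_j\le\mu_{j+2}$.

**Stationary points.** The condition $\|\nabla f(\ell x)\|\le\eta$ means $\|\nabla(P+\theta Q_w)(x)\|\le\frac1{20}$. Put $a=\psi'(\varphi(y)-x_0)$ and $b=\theta\psi'(x_0-\langle w,y\rangle)$. This gradient equals $(b-a,\ a\nabla\varphi-bw)$, and $\|\nabla\varphi\|\le\frac12$. Hence
$$|a-b|\le\tfrac1{20},\qquad b-\tfrac a2\le\tfrac1{20}.$$
These give $a\le\frac15$ and $b/\theta\le\frac3{10}$. Whenever $\psi'(s)<1$ we have $s\le\psi'(s)$. Adding the two arguments of $\psi'$,
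$$\varphi(y)-\langle w,y\rangle\le\tfrac12\le\tfrac12\varphi(y).$$
So $y\in U_w$, and this set is invariant under positive scaling. For large $C_0$, (9) gives $np_0^2\varepsilon^2\ge ck$, that is, $n\varepsilon^2\ge ckT^2$.

### E.3 The heterogeneity term

If $\zeta\le T\eta$, the term $h\zeta^2/\eta^2$ is already covered. Otherwise, take $p_0=4\eta/\zeta$ and let the losses depend only on the vector $y$ of the first $h$ coordinates:
$$f_i=\frac\nu2\|y\|^2-4\eta\frac{z_i}p\langle w,y\rangle .\tag{10}$$
The heterogeneity is at most $\zeta$, the gap is $\theta^2F/50$, and $\nu\le\mu_h$.

For $\theta\ge\frac12$, the condition $\|\nu y-4\eta\theta w\|\le\eta$ forces an angle of at most $\pi/6$ between $y$ and $w$. So $y\in U_w$ for $A=I_h/4$. Now (9) gives $np_0^2\varepsilon^2\ge ch$, that is, $n\varepsilon^2\ge ch\zeta^2/\eta^2$.

### E.4 The Byzantine fraction

We use two families depending on one coordinate $y$.

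- The first is $f_i=\frac{\nu z_i}{2p}y^2-4\eta y$, with $p=1600/T$. Its $\eta$-stationary points satisfy $\nu y\ge2\eta$ if $\theta\in[\frac12,\frac32]$, and $\nu y\le5\eta/3$ if $\theta\in[3,5]$.
- The second, used when $\zeta>T\eta$, is (10) with $w=1$ and $p=4\eta/\zeta$. The corresponding conditions are $\nu y\le7\eta$ and $\nu y\ge11\eta$.

Both families are admissible for $\theta\in[\frac12,5]$, and in each the two solution sets are disjoint. For large $C_0$ we have $p\le\frac14$, and the bounds already proved give $np\ge1000$.

Suppose $\delta_{\rm byz}\ge300p\varepsilon$, and compare two worlds.

- In the first, no client is Byzantine and $z_i\sim\operatorname{Ber}(4p)$.
- In the second, each client is Byzantine independently with probability $b=3p\Delta/(1-q-p\Delta)\le3p\varepsilon$, and then runs its system $N^1$. Regular clients have $z_i\sim\operatorname{Ber}(p)$.

Since $(1-b)(q+p\Delta)+b=q+4p\Delta$, both output laws are within total variation $0.01$ of a common law.

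By the Chebyshev and Markov inequalities, each of the following has probability at least $0.98$: in the first world, $\theta\in[3,5]$; in the second, $|\mathcal B|\le\delta_{\rm byz}n$ and $\theta\in[\frac12,\frac32]$. The common law must then give each of two disjoint sets probability at least $0.98\cdot\frac34-0.01>\frac12$, a contradiction.

So $\delta_{\rm byz}<300p\varepsilon$ for each applicable family, and hence $\delta_{\rm byz}\le C\varepsilon/\kappa$. ∎

## F Proof of Theorem 5.1

**The attack.** Draw $u$ uniformly from the unit sphere, and draw $\mathcal B$ uniformly among sets of size $\delta_{\rm byz}n$. All gradients are multiples of $u$, so a regular message has the form $m_t=\phi_tu+Z_t$. The scalar $\phi_t$ is a function of the server's coins, the earlier messages, and the numbers $\langle u,x_s\rangle$ for $s\le t$. Byzantine clients send messages of the same form, with $\phi_t=\sqrt Q\,\xi_t$ for independent $\xi_t\sim\mathcal N(0,1)$.

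We compare the real run with an ideal one in which the server sees only noise.

**Coordinates.** Apply Gram–Schmidt to $x_1,m_1,\dots,x_Q,m_Q,\hat x$. When a vector is already in the current span, add a new orthogonal unit vector by a fixed rule. This gives $e_1,\dots,e_p$ with $p=2Q+1$. Put $\omega_j=\sqrt d\,\langle u,e_j\rangle$.

Condition on the server's coins, on $\mathcal B$ and on $\xi$. Then $\phi_t$ is a function of $m_{<t}$ and $\omega_{<2t}$. Relative to standard Gaussian measure for $m$ and Lebesgue measure for $\omega$, the real law $P$ of $(m,\omega)$ has density
$$\pi_d(\omega)\exp\sum_t\big(\phi_t\langle u,m_t\rangle-\phi_t^2/2\big).$$
Here $\langle u,m_t\rangle=d^{-1/2}\sum_{j\le2t}\omega_j\langle e_j,m_t\rangle$, and
$$\pi_d(\omega)=\frac{\Gamma(d/2)}{\Gamma((d-p)/2)\,(\pi d)^{p/2}}\Big(1-\frac{\|\omega\|^2}d\Big)_+^{(d-p-2)/2}$$
is the density of $p$ coordinates of a uniform point on the sphere of radius $\sqrt d$.

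Under the ideal law $P'$, the $m_t$ are independent standard Gaussians. For independent $\chi_j\sim\mathcal N(0,1)$, we set $\omega_j=\chi_j$ for odd $j$, and $\omega_{2t}=\chi_{2t}+\phi_t$. The density of $P'$ is $\pi_\infty(\omega)\exp\sum_t(\phi_t\omega_{2t}-\phi_t^2/2)$, where $\pi_\infty$ is the standard Gaussian density.

**The two laws are close.** We have
$$\log\frac{dP}{dP'}=\log\frac{\pi_d(\omega)}{\pi_\infty(\omega)}+\frac1{\sqrt d}\sum_t\phi_t\sum_{j<2t}\omega_j\langle e_j,m_t\rangle+\sum_t\phi_t\omega_{2t}\Big(\frac{\langle e_{2t},m_t\rangle}{\sqrt d}-1\Big).$$
We now also average over the coins, $\mathcal B$ and $\xi$. Since $|\phi_t|\le1+\sqrt Q|\xi_t|$, both $\|\phi\|^4$ and $\|\omega\|^4$ have $P'$-expectation at most $CQ^4$. Under $P'$, the vector $m_t$ is independent of $(\phi_t,\omega_{\le2t},e_{<2t})$. We bound the three terms in turn.

- By Stirling's formula, the first is at least $-C(p^2+\|\omega\|^4)/d$ whenever $\|\omega\|^2\le d/2$.
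- The second is a sum of martingale differences, with second moment at most $\mathbb E[\|\phi\|^2\|\omega\|^2]/d\le CQ^4/d$.
- In the third, $\langle e_{2t},m_t\rangle^2$ is conditionally chi-squared with $d-2t+1$ degrees of freedom. So this term has expected absolute value at most $CQ^2/\sqrt d$.

For $d\ge CQ^4$, Markov's inequality gives $dP/dP'\ge0.99$ with $P'$-probability at least $0.99$. Hence $P(U)\ge P'(U)-0.02$ for every event $U$.

**Failure in the ideal run.** We have $\langle u,\hat x\rangle=\sum_jc_j\omega_j$, where $c_j=\langle e_j,\hat x\rangle/\sqrt d$. Under $P'$, the vector $c$ and the indices $i_t$ are independent of $(\mathcal B,\xi,\chi)$. Put
$$q_i=\Big(\sum_{t:i_t=i}c_{2t}^2\Big)^{1/2},\qquad S=\sum_iq_i,\qquad\rho^2=\|c\|^2+Q\sum_{i\in\mathcal B}q_i^2 .$$
Then $\sum_jc_j\omega_j=X+Y$, where
$$X=\sum_jc_j\chi_j+\sqrt Q\sum_{t:i_t\in\mathcal B}c_{2t}\xi_t,\qquad Y=\sum_{t:i_t\in\mathcal G}c_{2t}\phi_t .$$
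Given the server's view and $\mathcal B$, the variable $X$ is $\mathcal N(0,\rho^2)$. The budget and Cauchy–Schwarz give $|Y|\le\varepsilon S$.

We claim that $\rho\ge10\varepsilon S$ with probability at least $0.98$ over $\mathcal B$, provided $\delta_{\rm byz}\ge4\cdot10^4\varepsilon^2$. This is immediate if $\|c\|\ge10\varepsilon S$.

Otherwise, $\sum_{i\in\mathcal B}q_i$ has mean $\delta_{\rm byz}S$ and variance at most $\delta_{\rm byz}\|c\|^2\le100\delta_{\rm byz}\varepsilon^2S^2$. By Chebyshev's inequality, it is at least $\delta_{\rm byz}S/2$ with probability at least $0.99$. At most $Q$ of the $q_i$ are nonzero, so by Markov's inequality at most $100\delta_{\rm byz}Q$ of these belong to $\mathcal B$, with probability at least $0.99$. When both events occur, Cauchy–Schwarz gives
$$\rho^2\ge Q\,\frac{(\delta_{\rm byz}S/2)^2}{100\delta_{\rm byz}Q}=\frac{\delta_{\rm byz}S^2}{400}\ge100\varepsilon^2S^2,$$
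which proves the claim.

It follows that
$$P'(X+Y\le0)\ge0.98\,\Pr\big(\mathcal N(0,1)\le-0.1\big)>0.45 .$$
So in the real run, $\langle u,\hat x\rangle\le0$ with probability above $0.4$. On this event, $\|\nabla f(\hat x)\|\ge1=\|\nabla f(x^0)\|$. By averaging, the same holds for some fixed $u$ and $\mathcal B$. ∎
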